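# A Multiresolution Scheme for Singularly Perturbed Markov Decision Processes with Optimal Dimension-Free Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted Markov decision processes with generator $\hat Q/\epsilon+W$, where the blocks of $\hat Q$ are known and are weakly irreducible under every policy. The multiresolution complexity bound of Ho and Parpas is exponential in the block size and, at high accuracy, grows like $1/\epsilon$. We give a deterministic scheme that reaches accuracy $\delta$ with $O(\kappa\tau\log(1/\delta))$ evaluations of the Bellman operator, uniformly in $\epsilon$. Here $\kappa$ is the effective horizon of the slow dynamics and $\tau$ is the worst-case relaxation time of the blocks. The scheme extends to any fixed number of timescales. We prove a matching lower bound for randomized algorithms that access the model through greedy policies. It holds on polynomially large models, when the slow rate is at least the discount rate and the relaxation times and $1/\delta$ exceed fixed constants. For two timescales and sufficiently small $\epsilon$, a variant makes only $O(1+\log\delta/\log\epsilon)$ passes over the full model and does its remaining work on a sparser one.

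**Key words.** Markov decision processes, singular perturbations, multigrid methods, query complexity

**AMS subject classifications.** 49L20, 90C40, 68Q25

## 1. Introduction

In many controlled systems the state moves quickly within groups of states and only occasionally between groups. The standard model [20] is a Markov decision process (MDP) with generator

$$Q(u)=\frac1\epsilon\hat Q(u)+W(u),\tag{1.1}$$

where $\hat Q$ has $m$ diagonal blocks of size $n$. There are $N=nm$ states, $L$ actions per state, and a discount rate $\rho$. When the fast rates are of order $1/\epsilon$, the contraction modulus $\alpha_h$ of value iteration is $1-\Theta(\epsilon\rho)$.

Ho and Parpas [8] combine value iteration with the aggregate model obtained as $\epsilon\to0$. Their Theorem 5.3 bounds the work needed for accuracy $\delta$ by

$$O\left(\frac{\log\frac{1}{\epsilon(1-\alpha_H)}}{|\log\alpha_H|}\,m^2L^n+\frac{\max\{\log\frac{\epsilon(2-\alpha_H)}{\delta},0\}}{|\log\alpha_h|}\,N^2L\right),\tag{1.2}$$

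where $\alpha_H$ is the modulus of the aggregate model. The first term is exponential in $n$. The second charges order $1/(\epsilon\rho)$ iterations for every digit beyond the accuracy of the aggregate model. The bound for their alternating scheme [8, Theorem 5.13] also contains both $L^n$ and $1/|\log\alpha_h|$.

We remove both factors. Normalize the jump rates of $\hat Q$ to be at most one, let $w\le1/\epsilon$ bound those of $W$, and put $\kappa=1+w/\rho$. Let $\tau$ be the worst-case relaxation time of the blocks of $\hat Q$, defined in section 2. It is finite under the assumptions of [8] and does not depend on $\epsilon$. Theorem 4.2 shows that

$$O\left(\kappa\min\Big\{\tau,\frac1{\epsilon w}\Big\}\log\frac1\delta\right)\tag{1.3}$$

evaluations of the Bellman operator suffice. Theorem 5.1 shows that no smaller bound independent of $N$ and $L$ is possible when $w\ge\rho$, $\tau\ge4$, and $\delta$ is below an absolute constant. This holds even for randomized algorithms that receive a greedy policy and its generator with every evaluation. Both theorems cover any fixed number of timescales.

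If $\gamma=12\epsilon\tau w\kappa\le1/2$, then Theorem 6.1 uses the explicit rates to replace (1.2) by

$$O\left(\kappa\tau\,(n+m)NL\log\frac1\delta+\left\lceil\frac{\log(1/\delta)}{\log(1/\gamma)}\right\rceil N^2L\right).\tag{1.4}$$

For example, at $\delta=\epsilon^2$ and small $\epsilon$, the $\Theta((\epsilon\rho)^{-1}\log(1/\epsilon))$ fine iterations in (1.2) become at most three.

Hierarchical methods for controlled chains with strong and weak interactions go back to [4, 14], and an aggregated policy iteration appears in [1]. Iterative aggregation for MDPs is studied in [2, 12, 16]. We know of no global bound like (1.3) in that literature. Deflated value iteration [10] removes several slow modes in policy evaluation, but its control version removes only the constant mode.

General MDP solvers also apply; see [6] for recent bounds. Those for sampling-based value iteration depend polynomially on the horizon, which here is about $1/(\epsilon\rho)$. The randomized interior point method of [3] takes $\tilde O((N^2L+N^{2.5})\log(1/(\epsilon\rho\delta)))$ time. Strongly polynomial linear programming, as in the recent preprint [18], avoids $\epsilon$ at a high polynomial cost. For bounded $\kappa\tau$, our scheme is deterministic, independent of $\epsilon$, and linear in the size of the model. General solvers can be preferable when $\kappa\tau$ is large.

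Several of our ingredients have precedents. Extrapolation from the extreme residuals goes back to MacQueen [11], and blockwise constant corrections appear in [2, 16]. Our smoothing step is anchored in the manner of Halpern [7]. The lower bounds follow the hidden-chain approach of [13, 19]; a single-timescale bound under a span restriction is in [5]. Section 6 uses defect correction, as in [15], and gives a global analogue for control problems of the $O(\epsilon)$ convergence factor known for stationary distributions [9].

Section 2 specifies the model. Section 3 analyzes the elementary steps, and section 4 assembles them. Section 5 proves the lower bound, and section 6 proves (1.4).

## 2. Multiscale Markov decision processes

### 2.1. Bellman operators

Write $q_{ij}(a)$ for the entries of the generator under action $a$, and $\|\cdot\|$ for the maximum norm. All policies are stationary. For a randomized policy $\sigma$, row $i$ of $Q(\sigma)$ is the average of the available rows with weights $\sigma(i)$.

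A *Bellman operator with discount* $\mu>0$ is a map

$$F(x)_i=\min_a\Big[c(i,a)+\sum_jq_{ij}(a)x_j\Big]-\mu x_i$$

with arbitrary real costs $c$. The value function $v^\star$ is the unique zero of the operator $F_\star$ with running cost $c=G$ and discount $\mu=\rho$ [20]. We scale the costs so that $0\le G\le\rho$. Then $0\le v^\star\le1$ and $\|F_\star(0)\|\le\rho$. Throughout, $0<\delta\le1/2$.

As in [8], arithmetic operations and comparisons have unit cost. An evaluation of $F$ costs $O(S)$, where $S=O(N^2L)$ is $NL$ plus the number of nonzero rates.

### 2.2. Model assumptions

We allow $d\ge1$ fast timescales and one slow timescale.

*Assumption 1.* The generator is a sum $Q=Q_1+\dots+Q_{d+1}$ of controlled generators. The total jump rate of $Q_\ell$ at any state and action is at most $\lambda_\ell$, where $\lambda_1\ge\dots\ge\lambda_{d+1}=w>0$.

Write $Q_{\le\ell}$ and $Q_{>\ell}$ for the partial sums, and put $w_\ell=\lambda_{\ell+1}+\dots+\lambda_{d+1}$ for $0\le\ell\le d$.

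*Assumption 2.* For $1\le\ell\le d$, the generator $Q_{\le\ell}$ is block diagonal for a known partition into *$\ell$-blocks*. Under every deterministic policy $u$, its restriction $A_B(u)$ to each $\ell$-block $B$ is weakly irreducible, that is, it has exactly one closed communicating class.

The kernel of a weakly irreducible generator consists of the constants, and its range contains no nonzero constant. Put $\operatorname{sp}(x)=\max x-\min x$. Since there are finitely many deterministic policies, there are numbers $\tau_\ell\ge1$ such that

$$\operatorname{sp}(x)\le\frac{\tau_\ell}{\lambda_\ell}\operatorname{sp}(A_B(u)x)\qquad\text{for all }B,\ u,\ x\in\mathbb R^B.\tag{2.1}$$

We fix such numbers and call them *relaxation times*. They are a version of Seneta's condition number [17]. Define

$$\kappa=1+w/\rho,\qquad\chi_\ell=\min\{\tau_\ell,\lambda_\ell/\lambda_{\ell+1}\}\ge1,\qquad\operatorname{osc}_\ell(x)=\max_{\ell\text{-blocks }B}\operatorname{sp}(x|_B).$$

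Model (1.1) is the case $d=1$, $Q_1=\hat Q/\epsilon$, $\lambda_1=1/\epsilon$. There $\epsilon$ cancels from (2.1), so $\tau=\tau_1$ depends only on $\hat Q$.

**Lemma 2.1.**

(i) *Let $A$ be a generator under which some state $o$ is reached from every state in mean time at most $t$. Then $\operatorname{sp}(x)\le t\operatorname{sp}(Ax)$ for all $x$.*

(ii) *Inequality (2.1) also holds for randomized policies. In particular, for all $\sigma$ and $z$,*

$$\operatorname{osc}_\ell(z)\le\frac{2\tau_\ell}{\lambda_\ell}\|Q_{\le\ell}(\sigma)z\|.\tag{2.2}$$

*Proof.* (i) The vector $y=Ax$ has stationary mean zero, so $\min y\le0\le\max y$. Let $T$ be the hitting time of $o$. Dynkin's formula gives

$$x_o-x_i=\mathbb E_i\int_0^Ty(X_s)\,ds\in[t\min y,\ t\max y].$$

(ii) The generator $A_B(\sigma)$ is weakly irreducible for every $\sigma$. Indeed, two disjoint closed sets would also be closed under a deterministic policy chosen from the support of $\sigma$.

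Fix $\sigma_0$, $x$, and $i,j\in B$, and put $y=A_B(\sigma_0)x$. For every $\sigma$, the linear system

$$A_B(\sigma)\xi+g\mathbf 1=y,\qquad\xi_j=0$$

in the unknowns $(\xi,g)$ is nonsingular. Vary the action distribution at a single state. By Cramer's rule, $\xi_i$ is then a ratio of affine functions whose denominator does not vanish on the simplex, so it is maximized at a vertex. Treating the states one at a time yields a deterministic $u$ with

$$x_i-x_j=\xi_i(\sigma_0)\le\xi_i(u)\le\operatorname{sp}(\xi(u))\le(\tau_\ell/\lambda_\ell)\operatorname{sp}(y).\qquad\square$$

## 3. Analysis of fine steps and coarse corrections

We measure progress by the residual $F(x)$. In this section $F$ is any Bellman operator, and $\mu$ is its discount.

**Lemma 3.1.** *For all $x,y$ there is a randomized policy $\sigma$ such that*

$$F(y)-F(x)=(Q(\sigma)-\mu I)(y-x).\tag{3.1}$$

*Consequently, $\mu\|y-x\|\le\|F(y)-F(x)\|$.*

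*Proof.* For finite families of reals, $\min_a s_a-\min_a t_a$ lies between the smallest and largest of the numbers $s_a-t_a$. It is therefore a convex combination of them. Applying this at each state gives (3.1). For the inequality, take $i$ maximizing $|y_i-x_i|$ and note that $(y_i-x_i)(Q(\sigma)(y-x))_i\le0$. □

Call a pair $(x,R)$ *certified* for $F$ if $\|F(x)\|\le R$. A move from a certified pair $(x,R)$ to $(x',R')$ is *admissible* for $F$ if

$$\|F(x')\|\le R'\qquad\text{and}\qquad\mu\|x'-x\|\le R-R'.$$

A composition of admissible moves is admissible.

**Lemma 3.2 (fine step).** *Let $(x,R)$ be certified and let $h=1/(w_0+\mu)$. The move to $(x+hF(x),(1-\mu h)R)$ is admissible.*

*Proof.* By (3.1), the new residual is $(I+h(Q(\sigma)-\mu I))F(x)$. This matrix is nonnegative with row sums $1-\mu h$. The displacement has norm at most $hR$. □

This step is value iteration, and its length is limited by the fastest rate. The next lemma gives a step whose length is limited only by the slower rates. It requires the blockwise oscillation of the residual to be at most half of its trivial bound $2R$.

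**Lemma 3.3 (coarse correction).** *Let $(x,R)$ be certified, put $f=F(x)$, and suppose $\operatorname{osc}_\ell(f)\le R$. On each $\ell$-block $B$, let $z$ be constant and equal to the point of $[-R,R]$ nearest to $\max_Bf+\min_Bf$. With $h=1/(2(w_\ell+\mu))$, the move to $(x+hz,(1-\mu h)R)$ is admissible.*

*Proof.* We first show that $\|f-z/2\|\le R/2$. If $|\max_Bf+\min_Bf|\le R$, then $z/2$ is the midrange of $f$ on $B$, and the oscillation bound applies. If $\max_Bf+\min_Bf>R$, then $0\le f\le R$ and $z=R$ on $B$, and the claim holds again. The remaining case is symmetric.

Since $z$ is constant on $\ell$-blocks, $Q_{\le\ell}(\sigma)z=0$ for every $\sigma$. Thus (3.1) gives

$$F(x+hz)=\big(f-\tfrac12z\big)+\big[\tfrac12I+h(Q_{>\ell}(\sigma)-\mu I)\big]z.$$

The matrix in brackets is nonnegative with row sums $\frac12-\mu h$. Hence $\|F(x+hz)\|\le(1-\mu h)R$. Finally, $\|hz\|\le hR$. □

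To obtain the oscillation bound, we partly solve a problem with a larger discount. Put

$$\nu_\ell=\frac{\lambda_\ell}{32\tau_\ell}.$$

**Lemma 3.4 (smoothing).** *Suppose $w_\ell+\mu\le\nu_\ell$, and let $(x,R)$ be certified for $F$. Then $(x,R)$ is also certified for*

$$\tilde F(y)=F(y)-\nu_\ell(y-x),$$

*which is a Bellman operator with discount $\mu+\nu_\ell$. Suppose the move from $(x,R)$ to $(y,r)$ is admissible for $\tilde F$ and $r\le R/8$. Put*

$$R'=\frac{\nu_\ell R+\mu r}{\nu_\ell+\mu}.$$

*Then the move from $(x,R)$ to $(y,R')$ is admissible for $F$, and $\operatorname{osc}_\ell(F(y))\le R'$.*

*Proof.* Write $\nu=\nu_\ell$. The operator $\tilde F$ has costs $c(i,a)+\nu x_i$, and $\tilde F(x)=F(x)$. Admissibility gives $\|y-x\|\le(R-r)/(\nu+\mu)$. Therefore

$$\|F(y)\|\le r+\nu\frac{R-r}{\nu+\mu}=R',\qquad\mu\|y-x\|\le\mu\frac{R-r}{\nu+\mu}=R-R'.$$

By (3.1), for some $\sigma$,

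$$Q_{\le\ell}(\sigma)(y-x)=F(y)-F(x)-(Q_{>\ell}(\sigma)-\mu I)(y-x).$$

The right side has norm at most $2R+(2w_\ell+\mu)R/(\nu+\mu)\le4R$. By (2.2), $\nu\operatorname{osc}_\ell(y-x)\le R/4$. Hence

$$\operatorname{osc}_\ell(F(y))\le2r+R/4\le R/2\le R',$$

where the last inequality uses $\mu\le\nu$. □

## 4. The anchored multiresolution scheme

### 4.1. The algorithm

The scheme alternates smoothing with coarse correction. It performs the smoothing recursively, using the faster levels.

**Algorithm 1.** $\mathrm{Reduce}_\ell(F,x,R)$, where $F$ has discount $\mu$.

1. If $\ell\ge1$ and $w_\ell+\mu>\nu_\ell$, return $\mathrm{Reduce}_{\ell-1}(F,x,R)$.
2. Set $R_0\leftarrow R$. While $R>R_0/8$, do the following.
   - If $\ell=0$, update $(x,R)$ by Lemma 3.2.
   - If $\ell\ge1$, form $\tilde F$ as in Lemma 3.4 and compute $(y,r)=\mathrm{Reduce}_{\ell-1}(\tilde F,x,R)$. Set $(x,R)\leftarrow\big(y,(\nu_\ell R+\mu r)/(\nu_\ell+\mu)\big)$. Then update $(x,R)$ by Lemma 3.3.
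3. Return $(x,R)$.

An evaluation of $\tilde F$ requires one evaluation of $F$. The algorithm computes no stationary distributions and never enumerates the policies of a block.

### 4.2. Convergence and complexity

**Lemma 4.1.** *From a certified pair $(x,R)$, $\mathrm{Reduce}_\ell$ makes an admissible move to a pair $(x',R')$ with $R'\le R/8$. It uses at most $K_\ell(1+w_\ell/\mu)$ evaluations of $F$, where $K_\ell=4\cdot210^\ell\chi_1\cdots\chi_\ell$.*

*Proof.* We use induction on $\ell$, for all $F$ simultaneously. For $\ell=0$, Lemma 3.2 gives admissibility, and the number of steps is at most $\lceil(1+w_0/\mu)\log8\rceil\le4(1+w_0/\mu)$.

Let $\ell\ge1$ and suppose $w_\ell+\mu>\nu_\ell$. Then

$$\frac{\lambda_\ell}{w_\ell+\mu}\le\min\{32\tau_\ell,\lambda_\ell/\lambda_{\ell+1}\}\le32\chi_\ell.$$

The call in step 1 therefore uses at most

$$K_{\ell-1}\Big(1+\frac{w_{\ell-1}}\mu\Big)=K_{\ell-1}\Big(1+\frac{\lambda_\ell}{w_\ell+\mu}\Big)\Big(1+\frac{w_\ell}\mu\Big)\le33\chi_\ell K_{\ell-1}\Big(1+\frac{w_\ell}\mu\Big)$$

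evaluations.

Now suppose $w_\ell+\mu\le\nu_\ell$. Then $\tau_\ell\le\lambda_\ell/\lambda_{\ell+1}$, so $\chi_\ell=\tau_\ell$. By induction and Lemma 3.4, smoothing is admissible and supplies the hypothesis of Lemma 3.3. Each cycle is thus admissible and multiplies $R$ by at most $1-\mu/(2(w_\ell+\mu))$. The number of cycles is at most

$$\lceil2(1+w_\ell/\mu)\log8\rceil\le6(1+w_\ell/\mu).$$

Each cycle uses at most

$$K_{\ell-1}\Big(1+\frac{\lambda_\ell+w_\ell}{\mu+\nu_\ell}\Big)+1\le K_{\ell-1}(2+32\tau_\ell)+1\le35\chi_\ell K_{\ell-1}$$

evaluations. Multiplying these bounds completes the induction. □

**Theorem 4.2.** *Under Assumptions 1 and 2, apply $\mathrm{Reduce}_d$ to $F_\star$ a total of $\lceil\log_8(1/\delta)\rceil$ times, starting from $(0,\rho)$. The resulting $x$ satisfies $\|x-v^\star\|\le\delta$, and every policy greedy at $x$ is $2\delta$-optimal. The number of evaluations of $F_\star$ is at most*

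$$4\cdot210^d\,\kappa\,\chi_1\cdots\chi_d\,\lceil\log_8(1/\delta)\rceil.\tag{4.1}$$

*In particular, model (1.1) is solved to accuracy $\delta$ in $O(\kappa\tau S\log(1/\delta))$ operations, uniformly for $0<\epsilon\le1/w$.*

*Proof.* Lemma 4.1 gives (4.1) and $\|F_\star(x)\|\le\rho\delta$. Lemma 3.1 then gives $\|x-v^\star\|\le\delta$. The model restricted to a greedy policy has the same residual at $x$, so the value of that policy is also within $\delta$ of $x$. For fixed $d$, the overhead per evaluation is $O(N)$. □

*Remark 4.3.* For (1.1), $\tau$ need not be known. Run the scheme with guesses $1,2,4,\dots$ until $\|F_\star(x)\|\le\rho\delta$. The updates of $R$ depend only on the parameters, so each run obeys (4.1) for its own guess. A run succeeds once the guess is at least $\tau$. It also succeeds once the guess is at least $1/(\epsilon w)$, since it then consists of fine steps only. Summing the geometric series gives (1.3).

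*Remark 4.4.* The minimum over actions enters Lemma 4.1 only through (3.1). That identity also holds for finite zero-sum stochastic games, with $a$ ranging over pairs of actions, because the difference of two matrix game values lies between the extreme entrywise differences. Hence (4.1) also bounds the evaluations needed to approximate the value of such a game, provided the assumptions and (2.1) hold for all pairs of deterministic policies.

## 5. A matching lower bound

A *greedy query* submits a vector $x$. For every state $i$, the answer contains the smallest action $a$ attaining the minimum in $F_\star(x)_i$, its cost, and its rates in each $Q_\ell$. The algorithm knows the partitions and parameters, and computation between queries is free.

One query determines $F_\star(x)$, so this model contains Algorithm 1. It also allows exact evaluation of greedy policies, as in policy iteration, and aggregation by their stationary distributions.

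**Theorem 5.1.** *Fix $d\ge1$. Let $\lambda_1\ge\dots\ge\lambda_{d+1}=w\ge\rho$, $\tau_\ell\ge4^\ell$, and $\delta\le\frac13e^{-4^d}$. There are an integer*

$$D\ge c_d\,\kappa\,\chi_1\cdots\chi_d\log(1/\delta)$$

*and a finite set of models with the following properties, where $c_d>0$ depends only on $d$.*

(i) *The models share their states, actions, and partitions. They satisfy Assumptions 1 and 2 and (2.1) with the given parameters. For fixed $d$, their size is polynomial in $D$.*

(ii) *For every randomized algorithm making fewer than $D$ greedy queries, there is a model in the set on which its output is within $\delta$ of $v^\star$ with probability at most $1/4$.*

For $d=1$ the models have the form (1.1), with blocks of equal size. They hide a route of length $D$ to a cost-free region. The process can travel this route before discounting erases the benefit, but an algorithm must discover it one step at a time.

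### 5.1. Construction

Set

$$p_\ell=\Big\lfloor\min\Big\{\frac{\tau_\ell}{4^\ell},\frac{\lambda_\ell}{\lambda_{\ell+1}}\Big\}\Big\rfloor\quad(\ell\le d),\qquad p_{d+1}=\Big\lfloor\frac{w}{4^d\rho}\log\frac1{3\delta}\Big\rfloor,\qquad D=p_{d+1}\prod_{\ell\le d}(p_\ell+1).$$

All $p_\ell$ are at least one. Moreover, $p_\ell+1\ge4^{-\ell}\chi_\ell$ for $\ell\le d$, and $p_{d+1}\ge4^{-d}\kappa\log(1/\delta)/8$. Thus $D$ has the required size. For $\ell=d+1,d,\dots,1$, define

$$M_\ell=\prod_{j=\ell+1}^{d+1}(b_j+1),\qquad b_\ell=4D^2M_\ell.$$

*States.* A 0-cell is a single state, which is both its entry and its exit. For $1\le\ell\le d$, an $\ell$-cell has columns $0,\dots,p_\ell$. Column 0 contains one $(\ell-1)$-cell, whose entry is the entry of the $\ell$-cell. Every other column contains $(\ell-1)$-cells labeled $0,\dots,b_\ell$. The exits of the $\ell$-cell are the exits of the cells in its last column.

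The state space is one $(d+1)$-cell. It has columns $0,\dots,p_{d+1}$, each containing $d$-cells labeled $0,\dots,b_{d+1}$. The $\ell$-blocks are the $\ell$-cells.

*Transitions.* Within each $\ell$-cell, $Q_\ell$ has two kinds of jumps.

- A *forward jump*, at rate $\lambda_\ell$, leads from each exit of an $(\ell-1)$-cell in column $t<p_\ell$ to the entry of an $(\ell-1)$-cell in column $t+1$. The actions are $0,\dots,b_1$. Action $a$ selects label $a$ if $a\le b_\ell$, and label 0 otherwise.
- For $\ell\le d$, a *return jump*, at rate $\lambda_\ell/p_\ell$, leads from each exit of the $\ell$-cell to its entry.

*Positions.* Each state has column indices $(t_{d+1},\dots,t_1)$. Its *position* is the rank of this tuple in lexicographic order, starting from zero. A state has at most one forward jump, whose level is the least $\ell$ with $t_\ell<p_\ell$. This jump increases the position by one. Position $D$ corresponds to $(p_{d+1},0,\dots,0)$.

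For a position $\pi$, let $\ell(\pi)$ be the least $\ell\le d$ with $t_\ell>0$, or $d+1$ if there is none. The states at position $\pi$ are entries of labeled $(\ell(\pi)-1)$-cells, and they inherit those labels. Those lying in the same $\ell(\pi)$-cell form a *family*. There are at most $M_{\ell(\pi)}$ families at position $\pi$, and the possible targets of a forward jump form one family.

*Keys.* Choose independent uniform keys $\theta_\pi\in\{1,\dots,b_{\ell(\pi)}\}$ for $0\le\pi\le D$. A state at position $\pi$ is *marked* if its label is $\theta_\pi$. For $1\le\pi\le D$, impose *restriction $\pi$*: at unmarked states of position $\pi-1$, action $\theta_\pi$ is redirected to label 0.

The cost is zero on the $d$-cell whose entry is the marked state at position $D$, and it is $\rho$ elsewhere. Assumption 1 holds, and the size is polynomial in $D$ for fixed $d$.

### 5.2. Relaxation times and values

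**Lemma 5.2.** *Consider an $\ell$-cell, $0\le\ell\le d$, under $Q_{\le\ell}$, with any policy and any initial state.*

(i) *If $\ell\ge1$, the entry is reached in mean time at most $2\cdot4^{\ell-1}p_\ell/\lambda_\ell$.*

(ii) *If the process is killed at rate $r\in(0,\lambda_{\ell+1}]$ while at an exit, its mean lifetime is at most $4^\ell/r$.*

*Proof.* Part (ii) is immediate for $\ell=0$. Assume it for $\ell-1$. Each column other than the last is then left in mean time at most $4^{\ell-1}/\lambda_\ell$. The last is left in mean time at most $4^{\ell-1}p_\ell/\lambda_\ell$. So the next return jump of level $\ell$ occurs within the mean time stated in (i).

For (ii), divide the lifetime into rounds, each ending with such a return jump or with killing. Given the past, the mean length of a round obeys the bound in (i). The two clocks run on the same set of states, and $r\le\lambda_{\ell+1}\le\lambda_\ell/p_\ell$. Each round therefore ends with killing with probability

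$$\frac r{r+\lambda_\ell/p_\ell}\ge\frac{rp_\ell}{2\lambda_\ell}.$$

The mean lifetime is at most $(2\cdot4^{\ell-1}p_\ell/\lambda_\ell)\cdot2\lambda_\ell/(rp_\ell)=4^\ell/r$. □

Since $4^\ell p_\ell\le\tau_\ell$, part (i) and Lemma 2.1(i) establish Assumption 2 and (2.1).

**Lemma 5.3.** *At position 0, every unmarked state has value 1, and the marked state has value at most $1-3\delta$.*

*Proof.* A trajectory from position 0 enters every cell of level at most $d$ through its entry. Return jumps therefore lead to states already visited. Forward jumps never lead from unmarked to marked states. A trajectory from an unmarked state thus never visits a marked state and never reaches the cost-free cell.

From the marked state, use action $\theta_{\pi+1}$ at each position $\pi<D$. The trajectory visits only marked states until the time $T$ at which it enters the cost-free cell, which it never leaves. Lemma 5.2(ii) gives $\mathbb ET\le p_{d+1}4^d/w$. By Jensen's inequality, the cost is

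$$1-\mathbb Ee^{-\rho T}\le1-e^{-\rho\mathbb ET}\le1-3\delta.\qquad\square$$

### 5.3. Proof of Theorem 5.1

It remains to prove (ii). By Lemma 5.3, a vector within $\delta$ of $v^\star$ identifies $\theta_0$ through its smallest coordinate at position 0. By averaging, it suffices to bound the probability, over the keys, that a deterministic algorithm identifies $\theta_0$.

Consider a modified run in which query $q$ is answered with restrictions $1,\dots,D-q$ removed. The model used for that answer depends only on $\theta_{D-q},\dots,\theta_D$. Hence the $q$th query vector $x_q$ of this run depends only on $\theta_{D-q+1},\dots,\theta_D$. After at most $D-1$ queries, the output is independent of $\theta_0$. It identifies $\theta_0$ with probability at most $1/b_{d+1}=1/(4D^2)$.

Fix $q$ and $1\le\pi\le D-q$. Without restriction $\pi$, the action reported at a state of position $\pi-1$ is the smallest label minimizing $x_q$ on its target family. The restriction only turns action $\theta_\pi$ into a duplicate of action 0. It can therefore change the answer only if one of these minimizing labels equals $\theta_\pi$. There are at most $M_{\ell(\pi)}$ such labels, and they are independent of $\theta_\pi$. This event has probability at most $M_{\ell(\pi)}/b_{\ell(\pi)}=1/(4D^2)$.

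If none of these events occurs, the true and modified runs coincide. There are at most $D(D-1)/2$ pairs $(q,\pi)$, so the success probability is at most

$$\frac{D(D-1)/2+1}{4D^2}\le\frac14.\qquad\square$$

## 6. Reducing the number of passes over the fine model

We return to (1.1), with the rates given explicitly. A row of $\hat Q$ has at most $n$ nonzero entries, while a row of $W$ may have $nm$. We now move almost all iterations to a model with at most $n+m$ entries per row.

Choose a representative state in each block. Let $\bar W$ be obtained from $W$ by redirecting every jump to the representative of its destination block and discarding self-loops. The *lumped model* has generator $\hat Q/\epsilon+\bar W$. It can be built in $O(N^2L)$ operations, and it satisfies our assumptions with the same $\tau$ and $w$. For every state and action,

$$\Big|\sum_j\big(w_{ij}(a)-\bar w_{ij}(a)\big)z_j\Big|\le w\operatorname{osc}_1(z).\tag{6.1}$$

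**Algorithm 2.** Put $\gamma=12\epsilon\tau w\kappa$ and $\beta=\max\{\gamma,\delta\}$. Start from $(x,R)=(0,\rho)$, and repeat until $R\le\rho\delta$:

1. In one pass over the fine model, compute $c(i,a)=G(i,a)+\sum_jq_{ij}(a)x_j-\rho x_i$ for all $i,a$.
2. Let $\bar F$ be the Bellman operator of the lumped model with costs $c$ and discount $\rho$. Starting from $(0,R)$, apply $\mathrm{Reduce}_1$ to $\bar F$ a total of $\lceil\log_8(2/\beta)\rceil$ times. Call the resulting vector $z$.
3. Set $(x,R)\leftarrow(x+z,\beta R)$.

**Theorem 6.1.** *Suppose model (1.1) satisfies Assumptions 1 and 2 and $\gamma\le1/2$. Algorithm 2 stops after $J=\lceil\log(1/\delta)/\log(1/\gamma)\rceil$ rounds with $\|x-v^\star\|\le\delta$. Its complexity is bounded by (1.4).*

*Proof.* We show that $(x,R)$ remains certified for $F_\star$. Since $\bar F(0)=F_\star(x)$, Lemma 4.1 gives

$$\|\bar F(z)\|\le\beta R/2,\qquad\|z\|\le R/\rho.$$

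Applying (3.1) to the lumped model, we find a $\sigma$ with

$$\|\epsilon^{-1}\hat Q(\sigma)z\|\le\|\bar F(z)\|+\|\bar F(0)\|+(2w+\rho)\|z\|\le3\kappa R.$$

By (2.2), $\operatorname{osc}_1(z)\le6\epsilon\tau\kappa R$. The expression for $F_\star(x+z)$ is that for $\bar F(z)$ with $W$ in place of $\bar W$. Hence (6.1) gives

$$\|F_\star(x+z)\|\le\beta R/2+6\epsilon\tau w\kappa R\le\beta R.$$

The number of rounds is $\lceil\log(1/\delta)/\log(1/\beta)\rceil$, which equals $J$. Lemma 3.1 gives the accuracy.

Step 1 costs $O(N^2L)$ per round. Step 2 uses $O(\kappa\tau\log(1/\beta))$ lumped evaluations per round, each costing $O((n+m)NL)$. Since $\beta\ge\delta$, we have $J\log(1/\beta)\le2\log(1/\delta)$, and (1.4) follows. □

In particular, if also $\delta\ge\gamma^k$ for a fixed $k$ and $\kappa\tau\log(1/\delta)\le\min\{n,m\}$, the total work is $O(N^2L)$. This is the cost of reading a dense model.

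For $\delta=\epsilon^k$, with the integer $k$ and $\tau,w,\rho$ fixed and $\epsilon$ small, we have $J\le k+1$. The first round has $x=0$, so Algorithm 2 needs at most $k$ products with $W$ once $\bar W$ is known. This count is optimal up to an additive two in the following sense.

**Proposition 6.2.** *Fix an integer $k\ge3$, and let $\epsilon$ be sufficiently small. Consider a deterministic algorithm that is given $G$, $\hat Q$, and $\bar W$, and accesses $W$ only through products $Wx$. To reach accuracy $\epsilon^k$ on all models with $L=\tau=w=\rho=1$, it needs at least $k-2$ products in the worst case.*

*Proof.* Put $D=k-2$ and $b=D+1$. Take one block consisting of an absorbing state $o$ and layers $0,\dots,D$ of $b$ states each. Under $\hat Q$, every other state jumps to $o$ at rate one, so (2.1) holds with $\tau=1$.

Let $\xi_0,\dots,\xi_D\in\mathbb R^b$ be Euclidean unit vectors orthogonal to $\mathbf 1$. For $t\ge1$, let $W$ have rate $(1+\xi_t(i)\xi_{t-1}(j))/b$ from state $i$ of layer $t$ to state $j$ of layer $t-1$. These rates sum to one over $j$, so $\bar W$ does not depend on the vectors. The cost is $(1+\xi_0(i))/2$ on layer 0 and $1/2$ elsewhere. Solving layer by layer shows that, on layer $D$,

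$$2v^\star-\mathbf 1=(1+1/\epsilon)^{-1}\big(b(2+1/\epsilon)\big)^{-D}\xi_D.\tag{6.2}$$

Suppose the algorithm makes at most $D-1$ products. Fix $\xi_0$ at the start. When the $q$th vector $x_q$ arrives, choose $\xi_q$ orthogonal to $\mathbf 1$ and to the restrictions of $x_1,\dots,x_q$ to layer $q$. After the last product, choose each remaining $\xi_t$ orthogonal to $\mathbf 1$ and to the restrictions of all submitted vectors to layer $t$. Each choice involves at most $D<b$ constraints.

With these choices, $Wx_q$ depends only on $\xi_0,\dots,\xi_q$, so each product can be answered when it is requested. Replacing $\xi_D$ by $-\xi_D$ changes no answer. By (6.2), it changes $v^\star$ by at least $C_k\epsilon^{k-1}$ for some $C_k>0$. This exceeds $2\epsilon^k$ for small $\epsilon$, so the algorithm fails on one of the two models. □

## 7. Discussion

For a fixed number of timescales, and in the parameter range of Theorem 5.1, the dimension-free complexity of a multiscale MDP in greedy queries is

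$$\Theta\Big(\kappa\prod_{\ell=1}^d\min\Big\{\tau_\ell,\frac{\lambda_\ell}{\lambda_{\ell+1}}\Big\}\log\frac1\delta\Big).$$

Value iteration pays the full ratio $\lambda_\ell/\lambda_{\ell+1}$ at every level. Knowledge of the blocks reduces each ratio to the relaxation time of that level whenever the latter is smaller.

Our bounds depend on $\tau$, which does not appear explicitly in (1.2) and can be large if some policy mixes slowly within a block. The lower bounds concern the stated query models, so they do not limit algorithms that inspect the whole model. We have assumed exact arithmetic, have not optimized the constants, and report no numerical experiments. The optimal dependence of the constants on $d$ remains open.
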